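# The Price of a Local Gap in Offline Reinforcement Learning with $Q^\star$-Approximation and Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $Q^\star$-realizability and partial coverage, Bellman completeness alone does not make offline reinforcement learning sample-efficient, but adding a value gap does (Liu, Snyder and Wei, 2026). Coverage is required only along the optimal policy, whereas the gap is required at every state. We ask: *does the gap matter at states that the optimal policy never visits?*

It does not matter for learnability, but it changes the minimax rate. With a gap $\Delta$ only along the optimal policy, the sample complexity under Bellman completeness is $C_{\mathsf S}C\log|\mathcal F|/(\Delta^2\epsilon^2)$, up to logarithmic and horizon factors. Here $C$ and $C_{\mathsf S}$ are the state-action and state coverage coefficients of the optimal policy. The worst-case dependence on coverage is therefore quadratic, compared with linear under a global gap. Our upper bound uses a new rule that acts greedily on an adaptively weighted lower envelope of the confidence set. We show that acting greedily on a single function fails, as does every rule that sees only the least-squares confidence set. Our rule needs no gap at all if the policies that take only near-optimal actions are covered. Finally, under weight realizability the extra coverage factor disappears.

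## 1 Introduction

Partial coverage lets an offline learner ignore the parts of the environment that a good policy avoids. Under $Q^\star$-approximation this is hard to exploit. Liu, Snyder and Wei [LSW26] show that a realizable, Bellman complete class of four functions and a well-covered optimal policy $\pi^\star$ need not suffice for learning. The obstacle is an action that is nearly optimal according to $Q^\star$, but whose optimal continuation is missing from the data.

In unregularized MDPs, the standard remedy is a value gap [CJ22, LSW26]. These guarantees depend on the smallest gap over the *entire* state space. A single tie makes them vacuous, even at a state that $\pi^\star$ never reaches. Such ties are common: once a task has irrecoverably failed, all actions may be equally bad.

One might expect that the analysis can simply be restricted to the states visited by $\pi^\star$. However, the learner does not know which states these are, and a $Q^\star$-function does not identify them.

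We determine what this lack of knowledge costs. First, we prove that a gap along $\pi^\star$ is a statistically weaker assumption than a global gap, and that the existing decision rules fail under it. Second, we give a decision rule that matches our lower bound. Section 2 summarizes the results, and Appendix A discusses further related work.

## 2 Results Overview

Let $\Delta_{\rm all}$ be the smallest value gap over all states. Let $\Delta_{\rm on}$ be the smallest gap over the states that $\pi^\star$ visits. Let $C$ and $C_{\mathsf S}\le C$ be the state-action and state coverage coefficients of $\pi^\star$. In this section we omit logarithmic and polynomial-in-$H$ factors, except for the log-cardinality of the classes.

**Lower bounds (Section 4).** Under Bellman completeness, every algorithm needs
$$
n\ \gtrsim\ \frac{C_{\mathsf S}\,C\,\log|\mathcal F|}{\Delta_{\rm on}^2\,\epsilon^2}\tag{1}
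$$
samples in the worst case. This holds at horizon five with data from a known behavior policy. It also holds for trajectory data at logarithmic horizon.

**Upper bound: a calibrated envelope (Sections 5 and 6.1).** Our algorithm maintains weights on the confidence set and acts greedily on a weighted lower envelope. It tunes the weights on unlabeled states so that the envelope rarely overestimates $Q^\star$ at the chosen action. Its guarantee has the form
$$
\text{suboptimality}\ \lesssim\ \frac{1}{\Delta_{\rm on}}\sqrt{\text{state coverage}\times\text{shortfall}}.
$$
The *shortfall* is the squared amount by which a function in the confidence set can fall below $Q^\star$ along $\pi^\star$. Bellman completeness bounds it by $C\log|\mathcal F|/n$, which matches (1).

**Other estimation conditions (Sections 6.2 and 7).** A bound on the average Bellman error also controls a shortfall, so our rule applies to low-Bellman-rank MDPs. Under weight realizability the learner can locate the optimal trajectories, and a different algorithm removes the factor $C_{\mathsf S}$.

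### 2.1 Comparison with prior work under a value gap

| Estimation condition | Global gap, $\Delta=\Delta_{\rm all}$ | On-path gap, $\Delta=\Delta_{\rm on}$ (this work) |
|---|---|---|
| Bellman completeness | $C/(\Delta\epsilon)^2$ [LSW26] | $C_{\mathsf S}C/(\Delta\epsilon)^2$, and this is tight |
| Weight realizability | $B_{\mathcal W}^2/(\Delta\epsilon)^2$ [CJ22, LSW26] | $B_{\mathcal W}/(\Delta\epsilon)^2$ |
| Low Bellman rank, double policy sampling, policy feature coverage | polynomial [LSW26] | polynomial, given state coverage |

*Table 1: Sample complexity, omitting log-cardinality factors. $B_{\mathcal W}$ bounds the weight class.*

The first row shows that ties at states that $\pi^\star$ never visits can multiply the sample complexity by $C_{\mathsf S}$. The second row improves both the assumption and the bound of the earlier results. Together they show that the cost of a condition on the decision side can depend on the estimation condition it is paired with.

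## 3 Notation and Setting

**MDPs.** We use the unregularized setting of [LSW26]. The finite state space has layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. Each state has a finite action set, and rewards lie in $[0,1]$. We write $J(\pi)$ for the return and $d^\pi$ for the occupancy measure, which has mass one on each layer.

For a function $f$ on state-action pairs, $f(s)=\max_a f(s,a)$ and $\pi_f$ is its greedy policy. The Bellman backup is $\mathcal Tf(s,a)=R(s,a)+\mathbb E[f(s')\mid s,a]$, with $f(s')=0$ after layer $H$. We write $x_+=\max\{x,0\}$.

**Gaps.** Fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$ at every state. With $\min\emptyset=\infty$, let
$$
\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a),\qquad \Delta(s)=\min_{a\ne\pi^\star(s)}\mathrm{gap}(s,a),
$$
$$
\Delta_{\rm all}=\min_s\Delta(s),\qquad \Delta_{\rm on}=\min_{s:\,d^{\pi^\star}(s)>0}\Delta(s).
$$

**Offline data.** The dataset $\mathcal D$ contains $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, and $\mathbb E_{\mathcal D}$ is the empirical average. The learner outputs a mixture of Markov policies. The coverage coefficients are
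$$
C^\pi=\max_{s,a}\frac{d^\pi(s,a)}{H\mu(s,a)},\qquad C^\pi_{\mathsf S}=\max_s\frac{d^\pi(s)}{H\mu(s)},
$$
with $0/0=0$. They satisfy $1\le C^\pi_{\mathsf S}\le C^\pi$.

**Function classes.** The learner has a finite class $\mathcal F$ of $[0,H]$-valued functions with $Q^\star\in\mathcal F$.

**Assumption 1 (Bellman completeness).** The learner has a finite class $\mathcal G$ of $[0,H]$-valued functions with $\mathcal Tf\in\mathcal G$ for all $f\in\mathcal F$.

With $\mathcal L(g,f)=\mathbb E_{\mathcal D}[(g(s,a)-r-f(s'))^2]$, the least-squares confidence set is
$$
\mathcal F_{\rm conf}=\Big\{f\in\mathcal F:\ \mathcal L(f,f)-\min_{g\in\mathcal G}\mathcal L(g,f)\le\epsilon_{\rm stat}\Big\}.\tag{2}
$$

## 4 Information-Theoretic Lower Bounds

**Theorem 1.** *Fix $\Delta\in(0,\frac14]$, $\epsilon\in(0,\frac1{50}]$, an integer $m\ge1$, and numbers $\overline C_{\mathsf S}\ge8$ and $\overline C\ge2\overline C_{\mathsf S}$. There are a family $\mathcal M$ of MDPs with $H=5$ and at most three actions per state, a class $\mathcal F$ with $|\mathcal F|\le(\overline C_{\mathsf S}/\epsilon)^{mH}$, and a behavior policy $\pi_b$ such that:*

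- *the distribution $\mu=d^{\pi_b}/H$ is the same in every $M\in\mathcal M$;*
- *every $M\in\mathcal M$ satisfies realizability and Assumption 1 with $\mathcal G=\mathcal F$;*
- *every $M\in\mathcal M$ has $\Delta_{\rm on}\ge\Delta$, $C^{\pi^\star}_{\mathsf S}\le\overline C_{\mathsf S}$ and $C^{\pi^\star}\le\overline C$.*

*Any algorithm with expected suboptimality at most $\epsilon$ on all of $\mathcal M$ requires*
$$
n=\Omega\Big(\frac{m\,\overline C_{\mathsf S}\,\overline C}{\Delta^2\epsilon^2}\Big).
$$
*The same statement holds when the data are $n$ full trajectories of $\pi_b$, with $H=O(\log\frac{m\overline C}{\Delta\epsilon})$.*

*Proof sketch.* Take $m=1$ and $L\asymp\overline C_{\mathsf S}/\epsilon$ candidate models. There is a decision state for each pair $\{j,k\}\subset[L]$, with actions $j$ and $k$. In model $i$, action $i$ has gap $\Delta$. Its optimal continuation is uncovered, so taking it costs the learner a constant. At pairs not containing $i$, the two actions tie.

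The optimal policy visits only pairs containing $i$, with total probability $\Theta(\epsilon)$. The behavior policy visits all pairs equally. Layers of states with hidden labels conceal which pairs $\pi^\star$ reaches.

The only evidence about $i$ is a reward shift of size $\Delta$, at one state-action pair of data mass about $\overline C_{\mathsf S}/(\overline CL^2)$. Detecting it takes $\Omega(\overline CL^2/(\overline C_{\mathsf S}\Delta^2))$ samples. Appendix B gives the full proof. ∎

The next result shows that a new algorithm is needed even when coverage and gap are constants.

**Theorem 2.** *For every $n$ there are two families of MDPs, each satisfying realizability and Assumption 1 with $\mathcal G=\mathcal F$, with the following properties.*

*(a) The first has $H=3$, $|\mathcal F|=2$, $C^{\pi^\star}=2$ and $\Delta_{\rm on}=\frac12$, and all greedy actions are unique. Every algorithm that outputs a mixture of $\{\pi_f:f\in\mathcal F\}$ has worst-case expected suboptimality at least $\frac18$.*

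*(b) The second has $H=2$, $|\mathcal F|=n^2+1$, $C^{\pi^\star}=1$ and $\Delta_{\rm on}=1$. Every algorithm that uses the data only through the set (2), with $\epsilon_{\rm stat}\ge1/n$, has worst-case expected suboptimality at least $\frac14$.*

Part (a) applies to value-centric pessimism [CJ22], and to CQL [KZTL20] with greedy policy extraction. Part (b) applies to both versions of E2D.OR [LSW26] when run with their Bellman-completeness confidence set.

## 5 Making Decisions from a Confidence Set and Unlabeled States

### 5.1 A Calibrated Lower Envelope

By Theorem 2, we should combine several functions and use the observed states. The pointwise minimum over $\mathcal F_{\rm conf}$ never overestimates $Q^\star$. However, it accumulates the errors of all the functions, and can be uninformative everywhere.

We instead allow the envelope to exceed a weighted ensemble by $\kappa$ on average. We then increase the weight of each function that the envelope exceeds at its chosen action.

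> **Algorithm 1: Calibrated Envelope Pessimism (CEP)**
>
> **Input:** a finite set $\mathcal F_{\rm conf}$ of $[0,H]$-valued functions, a level $\kappa>0$, and i.i.d. states $x_1,\dots,x_T\sim\mu$ independent of $\mathcal F_{\rm conf}$.
>
> Let $\omega_1$ be uniform on $\mathcal F_{\rm conf}$. For $t=1,\dots,T$, define
> $$Q_t(s,a)=\max\big\{q\le H:\ \mathbb E_{f\sim\omega_t}(q-f(s,a))_+\le\kappa\big\},\qquad \pi_t(s)\in\arg\max_aQ_t(s,a),$$
> $$\ell_t(f;s)=\big(Q_t(s,\pi_t(s))-f(s,\pi_t(s))\big)_+,\qquad \omega_{t+1}(f)\propto\omega_t(f)\Big(1+\frac{\ell_t(f;x_t)}H\Big).$$
> **Output:** $\hat\pi\sim\mathsf{Unif}\{\pi_1,\dots,\pi_T\}$.

### 5.2 A Coverage–Shortfall Decomposition

We state the guarantee in a form that also allows ties along the optimal policy.

**Definition 1 (Corridor).** A corridor $\mathcal K$ assigns to each state a set of actions $\mathcal K(s)$ containing $\pi^\star(s)$. Let $\Pi_{\mathcal K}$ be the deterministic policies that always choose from these sets. Let $C^{\mathcal K}$ and $C^{\mathcal K}_{\mathsf S}$ be the maxima of $C^\pi$ and $C^\pi_{\mathsf S}$ over $\Pi_{\mathcal K}$. Define
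$$
\mathsf P_{\mathcal K}(\Delta)=\max_{\pi\in\Pi_{\mathcal K}}\mathbb P^\pi\big(\exists h,\ \exists a\notin\mathcal K(s_h):\ \mathrm{gap}(s_h,a)<\Delta\big).
$$

The main example is the *trivial corridor* $\mathcal K(s)=\{\pi^\star(s)\}$. It has $\Pi_{\mathcal K}=\{\pi^\star\}$, and $\mathsf P_{\mathcal K}(\Delta)=0$ for $\Delta\le\Delta_{\rm on}$.

**Theorem 3.** *Suppose some $f^\star\in\mathcal F_{\rm conf}$ satisfies $f^\star(s)-f^\star(s,a)=\mathrm{gap}(s,a)$ everywhere, as $Q^\star$ does. Define the shortfall*
$$
\mathsf{Sh}_{\mathcal K}=\max_{f\in\mathcal F_{\rm conf}}\ \max_{\pi\in\Pi_{\mathcal K}}\ \mathbb E^\pi\sum_{h=1}^H\big(f^\star(s_h)-f(s_h,\pi^\star(s_h))\big)_+^2 .
$$
*With probability at least $1-\delta$, simultaneously for all corridors $\mathcal K$ and all $\Delta\in(0,H]$, CEP satisfies*
$$
J(\pi^\star)-\mathbb E[J(\hat\pi)]\le H\,\mathsf P_{\mathcal K}(\Delta)+\frac H\Delta\left[\frac{\mathsf{Sh}_{\mathcal K}}{4\kappa}+3HC_{\mathsf S}^{\mathcal K}\Big(\kappa+\frac{H\log(|\mathcal F_{\rm conf}|/\delta)}T\Big)\right].
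$$

The maximum over $f$ in the shortfall is outside the expectation. Each function must be accurate on most of the optimal path, but different functions may fail on different parts of it. The proof is in Appendix C.

## 6 Bounding the Shortfall

The proofs for this section are in Appendix D.

### 6.1 Bellman Completeness

**Theorem 4.** *Let Assumption 1 hold and put $\iota=\log(2|\mathcal F||\mathcal G|/\delta)$. Build (2) from half of the data, with $\epsilon_{\rm stat}=c_0H^2\iota/n$ for a large absolute constant $c_0$. Run CEP on the states of the other half, with $\kappa=\lambda H^2\sqrt{\iota/n}$ and $\lambda\ge1$. With probability at least $1-\delta$, for all corridors $\mathcal K$ and all $\Delta\in(0,H]$,*
$$
J(\pi^\star)-\mathbb E[J(\hat\pi)]\le H\,\mathsf P_{\mathcal K}(\Delta)+O\left(\frac{H^4}\Delta\Big(\frac{C^{\mathcal K}}\lambda+\lambda C^{\mathcal K}_{\mathsf S}\Big)\sqrt{\frac\iota n}\right).
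$$

The bound does not depend on the number of states or actions. It has three useful special cases.

**On-path gap.** Take the trivial corridor and $\lambda=(C^{\pi^\star}/C^{\pi^\star}_{\mathsf S})^{1/2}$. For any positive $\Delta\le\min\{H,\Delta_{\rm on}\}$,
$$
n=O\Big(\frac{H^8\,C^{\pi^\star}_{\mathsf S}\,C^{\pi^\star}\,\iota}{\Delta^2\epsilon^2}\Big)
$$
samples suffice. Known upper bounds may replace the two coefficients. For constant $H\ge5$, this matches Theorem 1 jointly in both coverage coefficients, $\Delta$, $\epsilon$ and $\log|\mathcal F|$, up to a logarithmic factor. The choice $\lambda=1$ needs no knowledge of the gap or the coverage, and replaces the product of coefficients by $(C^{\pi^\star})^2$.

**On-path margin.** With $\lambda=1$ and no gap assumption, the suboptimality is at most
$$
\inf_{0<\Delta\le H}\left\{H\,\mathbb P^{\pi^\star}\Big(\min_h\Delta(s_h)<\Delta\Big)+O\Big(\frac{H^4C^{\pi^\star}}{\Delta}\sqrt{\frac\iota n}\Big)\right\}.
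$$
Small gaps thus cost only as much as the probability that $\pi^\star$ meets them.

**Near-optimal coverage.** The corridor $\mathcal K(s)=\{a:\mathrm{gap}(s,a)<\Delta\}$ has $\mathsf P_{\mathcal K}(\Delta)=0$ in every MDP. Covering the policies in this corridor therefore gives an $n^{-1/2}$ rate without any gap, uniqueness or regularization assumption.

### 6.2 Average Bellman Error

All three estimation conditions of [LSW26] bound the average Bellman error under $\pi^\star$. This is enough for CEP if we apply it to advantage functions.

**Lemma 5.** *Suppose $Q^\star\in\mathcal F_1\subseteq\mathcal F$, and $|\mathbb E^{\pi^\star}\sum_h(f-\mathcal Tf)(s_h,a_h)|\le\epsilon_{\rm av}$ for all $f\in\mathcal F_1$. Let*
$$
\mathcal F_2=\Big\{f\in\mathcal F_1:\ f(s_1)\le\min_{g\in\mathcal F_1}g(s_1)+\epsilon_{\rm av}\Big\}.
$$
*Then $Q^\star\in\mathcal F_2$, and every $f\in\mathcal F_2$ satisfies*
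$$
\mathbb E^{\pi^\star}\sum_h\big(f(s_h)-f(s_h,a_h)\big)\le2\epsilon_{\rm av}.
$$
*Moreover, the class $\{(s,a)\mapsto H+f(s,a)-f(s):f\in\mathcal F_2\}$ meets the hypothesis of Theorem 3. Its shortfall on the trivial corridor is at most $2H\epsilon_{\rm av}$.*

With $\kappa=(\epsilon_{\rm av}/C^{\pi^\star}_{\mathsf S})^{1/2}$ and $\Delta\le\min\{H,\Delta_{\rm on}\}$, Theorem 3 then gives suboptimality
$$
O\left(\frac{H^2}{\Delta}\sqrt{C^{\pi^\star}_{\mathsf S}\epsilon_{\rm av}}+\frac{H^3C^{\pi^\star}_{\mathsf S}\log(|\mathcal F|/\delta)}{\Delta T}\right).
$$
In particular, the low-Bellman-rank setting of [LSW26] remains learnable under an on-path gap, given state coverage and a known bound on the policy feature coverage.

## 7 Removing the Price under Weight Realizability

**Assumption 2 (Weight realizability).** The learner has a finite class $\mathcal W$ of $[0,B_{\mathcal W}]$-valued functions. Some $w^\star\in\mathcal W$ satisfies $H\mu w^\star=d^{\pi^\star}$ and vanishes wherever $d^{\pi^\star}$ does.

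Each weight proposes a set of optimal trajectories. This lets us measure the gap of $f$ only where the weight is positive:
$$
\Delta(f,w)=\min\{f(s,a)-f(s,a'):\ w(s,a)>0,\ a'\ne a\}.
$$
We check the proposal by testing flow conservation on the sets
$$
E_h(w,w')=\{s\in\mathcal S_h:\ w(s,a)\le w'(s,a)\text{ for all }a\},\qquad h\in[H],\ w,w'\in\mathcal W.
$$

> **Algorithm 2: Largest Supported Gap**
>
> **Input:** a tolerance $\eta>0$.
>
> 1. Let $\mathcal W_0=\{w\in\mathcal W:\mathbb E_{\mathcal D}[w]\le2\}$.
> 2. Let $\mathcal F_1$ contain each $f\in\mathcal F$ with $|\mathbb E_{\mathcal D}[w(s,a)(f(s,a)-r-f(s'))]|\le\eta$ for all $w\in\mathcal W_0$. Form $\mathcal F_2$ as in Lemma 5, with $\epsilon_{\rm av}=2H\eta$.
> 3. Let $\mathcal W_1$ contain each $w\in\mathcal W_0$ that satisfies, for all the sets $E$ above,
> $$\big|\mathbf 1\{s_1\in E\}+H\,\mathbb E_{\mathcal D}\big[w(s,a)(\mathbf 1\{s'\in E\}-\mathbf 1\{s\in E\})\big]\big|\le\eta .$$
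>
> **Output:** $\pi_f$, where $(f,w)$ maximizes $\Delta(f,w)$ over $\mathcal F_2\times\mathcal W_1$.

**Theorem 6.** *Let Assumption 2 hold with $\Delta_{\rm on}>0$. Put $\iota=\log(2H|\mathcal F||\mathcal W|/\delta)$ and $\eta=c_1H\sqrt{B_{\mathcal W}\iota/n}$ for a large absolute constant $c_1$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$
J(\pi^\star)-J(\pi_f)\le O\left(\frac{H^4}{\min\{1,\Delta_{\rm on}\}}\sqrt{\frac{B_{\mathcal W}\,\iota}n}\right).
$$

The algorithm uses neither completeness nor the value of the gap. When $B_{\mathcal W}=O(C^{\pi^\star})$, its sample complexity is linear in coverage. This is consistent with Theorem 1, where $w^\star$ encodes the hidden labels and cannot be placed in a small class. The proof is in Appendix E.

## References

- [AMKS21] G. An, S. Moon, J.-H. Kim, H. O. Song. Uncertainty-based offline reinforcement learning with diversified Q-ensemble. NeurIPS 2021.
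- [CJ19] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML 2019.
- [CJ22] J. Chen, N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. UAI 2022.
- [FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT 2022.
- [GGN22] S. K. S. Ghasemipour, S. Gu, O. Nachum. Why so pessimistic? Estimating uncertainties for offline RL through ensembles, and why their independence matters. NeurIPS 2022.
- [GM24] N. Golowich, A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686.
- [JLB+25] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.
- [JRSW24] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT 2024.
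- [KZTL20] A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. NeurIPS 2020.
- [LSW26] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- [Mao23] C. Mao. Offline reinforcement learning with additional covering distributions. arXiv:2305.12679.
- [OPZZ23] A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
- [SS07] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS 2007.
- [UKLS23] M. Uehara, N. Kallus, J. D. Lee, W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. NeurIPS 2023.
- [WCD22] X. Wang, Q. Cui, S. S. Du. On gap-dependent bounds for offline reinforcement learning. NeurIPS 2022.
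- [XCJ+21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS 2021.
- [ZHH+22] W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT 2022.

# Appendices

## A Related Work

**Gaps and margins.** The closest results are those of [CJ22] and [LSW26] in Table 1. For unregularized MDPs, [UKLS23] use a margin condition, which also permits small gaps at some states. They require a realizable Lagrange multiplier and coverage of the optimal trajectories started from the data distribution itself. That coverage fails in the instances of Theorem 1. The gap-dependent result of [OPZZ23] uses a gap over all states, realizable weights and a strengthened coverage condition. Tabular gap-dependent bounds appear in [WCD22].

**Learning without a gap.** No gap is needed under all-policy coverage [CJ19], under completeness for policy evaluation operators [XCJ+21], or for linear Bellman complete classes [GM24]. The idea of replacing a gap by coverage of near-optimal policies appears in [Mao23]. There the learner is given a covering distribution and two further realizable classes. Theorem 4 assumes Bellman completeness instead and needs no such side information.

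**Techniques.** Hiding transitions behind a random partition comes from [FKSX22]. Repeating layers with a mixing action to handle trajectories comes from [JRSW24]. The uncovered terminal choice comes from [LSW26]. Our addition is the pair structure, which produces the product $C_{\mathsf S}C$.

Lower envelopes of ensembles are used in practice [AMKS21, GGN22]. Multiplicative weights over reward hypotheses appear in apprenticeship learning [SS07]. Our one-pass update is related to that of [JLB+25], who learn from optimal demonstrations in contextual bandits; ours uses no demonstrated actions. Flow constraints on weights are standard in linear-programming approaches [ZHH+22, OPZZ23].

## B Proofs in Section 4

### B.1 MDP construction

Set
$$
p=50\epsilon,\qquad L=\Big\lfloor\frac{\overline C_{\mathsf S}}{2p}\Big\rfloor,\qquad \beta=\frac{\overline C_{\mathsf S}}{\overline C},\qquad n_0=\frac{mL(L-1)}{64\beta\Delta^2}.
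$$
Then $p\le1$, $L\ge4$, $\beta\le\frac12$, and $\frac38\overline C_{\mathsf S}\le pL\le\frac12\overline C_{\mathsf S}$. Hence $n_0=\Omega(m\overline C_{\mathsf S}\overline C/(\Delta\epsilon)^2)$.

Let $D=1$ for tuple data and $D=\lceil\log_2(32n_0)\rceil$ for trajectory data. Let $H=2D+3$, and fix an integer $N\ge16(Hn_0)^2$.

**Relays.** A *relay* with label set $\Lambda$ consists of $D$ consecutive layers. In each layer, $N|\Lambda|$ states receive hidden labels, with $N$ states per label. To *enter with a label* is to move to a uniformly random first-layer state carrying it.

Every relay state has two actions. The action $\mathsf{keep}$ pays $1$ and retains the label. The action $\mathsf{mix}$ pays $0$ and redraws the label uniformly. The process then moves to a uniformly random state with the resulting label in the next layer. From the last layer it *exits* with that label.

**Models.** A model is specified by $\mathbf i=(i_1,\dots,i_m)\in[L]^m$, a bit $\theta$, and the labelings of all relay layers. We draw all of these independently and uniformly.

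A *cell* is a pair $(c,\{j,k\})$ with $c\in[m]$ and distinct $j,k\in[L]$. It is *active* if $i_c\in\{j,k\}$. Let
$$
v_{\mathbf i}(c,j)=\tfrac12-\Delta\,\mathbf 1\{j=i_c\}.
$$
The MDP has five stages.

1. At $s_1$, the action $\mathsf{go}$ pays $1$. With probability $p$ it enters a relay $U$ with a uniformly random active cell as its label. Otherwise it enters a side chain, which has a single action paying $1$ in each remaining layer. The action $\mathsf{other}$ pays $0$ and enters $U$ with a uniformly random inactive cell.
2. The labels of $U$ are the cells. Exiting with a label leads to the state of that name.
3. Cell $(c,\{j,k\})$ has actions $j$ and $k$, both paying $0$. Action $j$ enters a relay $W_{c,j}$ with label $k$, and symmetrically for action $k$.
4. The label set of $W_{c,j}$ is $[L]\setminus\{j\}$. One exit label leads to a state $g_{c,j}$, and all others lead to a state $t_{c,j}$. The distinguished label is $i_c$ if $j\ne i_c$, and is $i_c+1$ (cyclically) if $j=i_c$.
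5. At $g_{c,j}$, the action $\mathsf{take}$ pays $\mathsf{Ber}(v_{\mathbf i}(c,j))$ and $\mathsf{pass}$ pays $0$. At $t_{c,j}$ the actions are $0$, $1$ and $\mathsf{pass}$. Action $\theta$ pays $\mathsf{Ber}(v_{\mathbf i}(c,j))$, and the other two pay $0$.

### B.2 Function class and gap

Both $g_{c,j}$ and $t_{c,j}$ have optimal value $v_{\mathbf i}(c,j)$. Every cell has an action different from $i_c$. Backward induction therefore gives:

| Location | $Q^\star$ |
|---|---|
| layer $d$ of $W_{c,j}$ | $\mathbf 1\{\mathsf{keep}\}+D-d+v_{\mathbf i}(c,j)$ |
| cell $(c,\{j,k\})$, action $j$ | $D+v_{\mathbf i}(c,j)$ |
| layer $d$ of $U$ | $\mathbf 1\{\mathsf{keep}\}+2D-d+\frac12$ |
| $(s_1,\mathsf{other})$ | $2D+\frac12$ |
| $(s_1,\mathsf{go})$ | $1+p(2D+\frac12)+(1-p)(2D+2)$ |

This function does not depend on the labelings, so we call it $Q_{\mathbf i,\theta}$. Let $\mathcal F$ consist of the functions whose restriction to each layer is the restriction of some $Q_{\mathbf i,\theta}$. Only $D+2$ layers depend on $\mathbf i$, and only the last depends on $\theta$. Thus $|\mathcal F|\le2L^{m(D+2)}\le(\overline C_{\mathsf S}/\epsilon)^{mH}$.

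*Checking completeness.* The state values of any $Q_{\mathbf i',\theta'}$ are constant on each layer of each relay, constant across cells, and equal at $g_{c,j}$ and $t_{c,j}$. So in every model, the backup of its layer-$(h+1)$ restriction is its layer-$h$ restriction. On layer $H$, every backup equals the true model's $Q^\star$. Hence $\mathcal T\mathcal F\subseteq\mathcal F$.

*Checking the gap.* The optimal policy plays $\mathsf{go}$ and $\mathsf{keep}$, so the only cells it reaches are active. At $(c,\{i_c,k\})$ it plays $k$, arrives at $g_{c,k}$, and plays $\mathsf{take}$. The gap is at least $1$ at $s_1$ and in the relays. It is $\Delta$ at active cells and $\frac12$ at $g_{c,k}$. Thus $\Delta_{\rm on}=\Delta$.

### B.3 Dataset construction

The behavior policy plays $\mathsf{go}$ with probability $b=2/(2+p(L-2))$. It is uniform in relays and at cells. It plays $\mathsf{take}$ with probability $\beta$ at each $g_{c,j}$, and always plays $\mathsf{pass}$ at each $t_{c,j}$.

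There are $m(L-1)$ active cells and $m(L-1)(L-2)/2$ inactive cells. Since $1-b=bp(L-2)/2$, every label of $U$ receives the same mass
$$
\zeta=\frac{bp}{m(L-1)}\le\frac2{mL(L-1)}.
$$
The inequality holds because the total mass is at most one. Both relay actions preserve the uniform distribution on labels. So each cell has mass $\zeta$, while each label of $W_{c,j}$ and each $g_{c,j}$ has mass $\zeta/2$. In particular, $\mu$ is uniform on each relay layer and does not depend on the model.

The optimal policy puts mass $\zeta/b$ on each label, cell and $g$-state that it visits. Its density ratio at $(s_1,\mathsf{go})$ and on the side chain is at most $1/b$. Therefore
$$
C^{\pi^\star}_{\mathsf S}\le\frac2b=2+p(L-2)\le\overline C_{\mathsf S},\qquad C^{\pi^\star}\le\frac2{b\beta}\le\overline C.
$$

### B.4 Lower bound proof

Let $\mathbb P_{\mathbf i}$ be the law of the data, averaged over the labelings. It does not depend on $\theta$.

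**Lemma 7.** *If $n\le n_0$ and $\mathbf i,\mathbf i'$ differ in one coordinate, then $D_{\rm TV}(\mathbb P_{\mathbf i},\mathbb P_{\mathbf i'})\le\frac12$.*

*Proof.* **Step 1: erase the relay states.** We may generate the data with each relay state named by its label and an index in $[N]$, and then rename each relay layer by an independent uniform bijection. Relay states appear at most $Hn$ times. Their indices are independent and uniform, so all are distinct except with probability at most $(Hn)^2/N\le\frac1{16}$.

On that event, the final names are uniformly random distinct names within each layer, whatever the labels were. Define the *erased data* by recording only the relay and layer of each relay state. Then $\mathbb P_{\mathbf i}$ is within $\frac1{16}$ of a fixed, model-independent randomization of the erased data.

**Step 2: collapse the relays.** Let $\overline M_{\mathbf i}$ be the MDP in which each layer of each relay is one state and every exit label is drawn uniformly. Its transitions do not depend on $\mathbf i$. Indeed, $U$ exits to a uniform cell, and $W_{c,j}$ exits to $g_{c,j}$ with probability $1/(L-1)$.

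For tuples, the erased data have exactly the law of data from $\overline M_{\mathbf i}$. This is because, under $\mu$, labels are uniform and independent of actions.

For trajectories, couple the relay actions in the two processes. If $\mathsf{mix}$ is played anywhere in a relay, the exit label is uniform and independent of the erased history. So the processes can be coupled to agree unless some visited relay sees only $\mathsf{keep}$. This has probability at most $2n2^{-D}\le\frac1{16}$.

**Step 3: compare the collapsed models.** The models $\overline M_{\mathbf i}$ and $\overline M_{\mathbf i'}$ differ, on the support of the data, only in the rewards of two pairs $(g_{c,j},\mathsf{take})$. A sample contains a given such pair with probability at most $\beta\zeta/2$. The two KL divergences between $\mathsf{Ber}(\frac12)$ and $\mathsf{Ber}(\frac12-\Delta)$ sum to
$$
\Delta\log\frac{1/2+\Delta}{1/2-\Delta}\le8\Delta^2.
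$$
The KL divergence between the datasets is therefore at most $8n\beta\Delta^2/(mL(L-1))\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Adding the errors gives $\frac14+2(\frac1{16}+\frac1{16})=\frac12$. ∎

*Proof of Theorem 1.* Let $n\le n_0$. Given a policy $\pi$, let $\pi'$ play $\mathsf{go}$, $\mathsf{keep}$ and $\mathsf{take}$ wherever available, and agree with $\pi$ elsewhere.

Outside the side chain, the values $V^{\pi'}$ within a layer differ by at most $\frac12$, and the side chain has a higher value. So $\mathsf{other}$, $\mathsf{mix}$, and $\mathsf{pass}$ at a $g$-state have negative advantage under $\pi'$. The performance difference lemma gives $J(\pi)\le J(\pi')$.

Under $\pi'$, each active cell has probability $p/(m(L-1))$. At $(c,\{i_c,k\})$ with $k\ne i_c+1$, action $i_c$ leads to $t_{c,i_c}$. Hence
$$
J(\pi^\star)-J(\pi)\ge\frac p{m(L-1)}\sum_{c}\ \sum_{k\notin\{i_c,i_c+1\}}\pi\big(i_c\mid c,\{i_c,k\}\big)\cdot\frac{1-\pi(\theta\mid t_{c,i_c})}2 .
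$$
The bit $\theta$ is independent of $\mathbf i$ and the output. Averaging over it makes the last factor at least $\frac14$. The expected suboptimality is thus at least
$$
\frac p{4mL(L-1)}\sum_c\sum_j\ \sum_{k\notin\{j,j+1\}}\mathbb E\big[\hat\pi(j\mid c,\{j,k\})\ \big|\ i_c=j\big].
$$
There are $L(L-3)/2$ pairs $\{j,k\}$ that are not cyclically adjacent. Each appears in this sum in both orders. By Lemma 7, its two terms add up to at least $\frac12$. The display is therefore at least
$$
\frac{p(L-3)}{16(L-1)}\ge\frac p{48}>\epsilon.\qquad∎
$$

### B.5 Proof of Theorem 2

**(a)** Draw $i\in\{1,2\}$ uniformly and put $\xi=1/(8\sqrt n)$. Use a randomly labeled one-layer relay with labels $\{1,2\}$, only the action $\mathsf{keep}$, and $N\ge16(3n)^2$.

At $s_1$, the action $\mathsf{go}$ pays $1$ and enters with label $i$. The action $\mathsf{other}$ pays $0$ and enters with label $3-i$. Exit label $j$ leads to a terminal state $y_j$, with these rewards:

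| | $\mathsf{safe}$ | $\mathsf{risky}$ |
|---|---|---|
| $y_i$ | $\mathsf{Ber}(\frac12)$ | $0$ |
| $y_{3-i}$ | $\mathsf{Ber}(\frac12-\xi)$ | $\frac12$ |

The behavior policy is uniform at $s_1$ and plays $\mathsf{safe}$. Then $C^{\pi^\star}=2$ and $\Delta_{\rm on}=\frac12$.

Let $\mathcal F$ contain the two optimal $Q$-functions. They have the same state values, so in either model both back up to $Q^\star$. Their greedy actions are unique. The wrong function plays $\mathsf{risky}$ at $y_i$ and loses $\frac12$.

The erased datasets have KL divergence at most $8n\xi^2=\frac18$. As in Lemma 7, the two data laws are within $\frac12$ in total variation. The wrong function is therefore selected with probability at least $\frac14$.

**(b)** Let $L=n^2+1$. In model $i\in[L]$, the only action at $s_1$ pays $0$ and leads to a uniformly random pair $\{i,k\}$ with $k\neq i$. The actions at a pair are its two elements, and action $j$ pays $\mathbf 1\{j\ne i\}$. Let $\mu=d^{\pi^\star}/2$.

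Let $\mathcal F=\{f_1,\dots,f_L\}$ contain the optimal $Q$-functions. All of their state values equal $1$, so completeness holds. For $k\ne i$, the loss $\mathcal L(f_k,f_k)$ is the fraction of tuples whose current state is $\{i,k\}$. The loss of $f_i$ is zero.

In each model, with probability at least $1-\binom n2/(L-1)\ge\frac12$, no pair is the current state twice. Then all these losses are at most $1/n$, so $\mathcal F_{\rm conf}=\mathcal F$. The suboptimality of any fixed policy $\pi$, averaged over $i$, is
$$
\frac1{L(L-1)}\sum_i\sum_{k\ne i}\pi(i\mid\{i,k\})=\frac12 .
$$
Applying this to the algorithm's output on input $\mathcal F$ gives the bound $\frac14$. ∎

## C Proofs in Section 5

We bound underestimation and overestimation separately, and then convert one-step gaps into suboptimality.

**Lemma 8 (Underestimation).** *For every $t$, every $(s,a)$ and every $v\le H$,*
$$
v-Q_t(s,a)\le\frac1{4\kappa}\,\mathbb E_{f\sim\omega_t}\big[(v-f(s,a))_+^2\big].
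$$

*Proof.* Write $q=Q_t(s,a)$. We may assume $q<v$. Then $q<H$, so continuity gives $\mathbb E_{\omega_t}(q-f(s,a))_+=\kappa$. Whenever $f(s,a)<q$,
$$
(v-f(s,a))^2=\big((v-q)+(q-f(s,a))\big)^2\ge4(v-q)(q-f(s,a)).
$$
Hence $(v-f(s,a))_+^2\ge4(v-q)(q-f(s,a))_+$ for every $f$. Take the expectation. ∎

**Lemma 9 (Overestimation).** *For any fixed $f^\star\in\mathcal F_{\rm conf}$, with probability at least $1-\delta$,*
$$
\frac1T\sum_{t=1}^T\mathbb E_{s\sim\mu}[\ell_t(f^\star;s)]\le3\Big(\kappa+\frac{H\log(|\mathcal F_{\rm conf}|/\delta)}T\Big).
$$

*Proof.* Start all unnormalized weights at one. By the definition of $Q_t$, we have $\mathbb E_{f\sim\omega_t}\ell_t(f;x_t)\le\kappa$. So the total weight grows by a factor of at most $1+\kappa/H$ in each round.

Let $Y_t=\ell_t(f^\star;x_t)/H\in[0,1]$. The weight of $f^\star$ is multiplied by $1+Y_t\ge2^{Y_t}$. Comparing it with the total weight gives
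$$
(\log2)\sum_tY_t\le\log|\mathcal F_{\rm conf}|+T\kappa/H.
$$

Let $\mathbb E_{t-1}$ condition on $x_1,\dots,x_{t-1}$, which determine $\ell_t$. By convexity, $\mathbb E_{t-1}e^{-Y_t}\le\exp(-(1-e^{-1})\mathbb E_{t-1}Y_t)$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,
$$
(1-e^{-1})\sum_t\mathbb E_{t-1}Y_t\le\sum_tY_t+\log(1/\delta).
$$
The claim follows because $1/((1-e^{-1})\log2)<3$. ∎

**Lemma 10 (Staying in a corridor).** *Let $\pi$ be deterministic. Define $\pi^{\mathcal K}\in\Pi_{\mathcal K}$ to play $\pi(s)$ if $\pi(s)\in\mathcal K(s)$, and $\pi^\star(s)$ otherwise. For $\Delta\in(0,H]$,*
$$
J(\pi^\star)-J(\pi)\le H\,\mathsf P_{\mathcal K}(\Delta)+\frac H\Delta\,\mathbb E^{\pi^{\mathcal K}}\sum_h\mathrm{gap}(s_h,\pi(s_h)).
$$

*Proof.* Split the expectation on the right as $G_{\rm in}+G_{\rm out}$, according to whether $\pi(s_h)\in\mathcal K(s_h)$. The performance difference lemma gives $J(\pi^\star)-J(\pi^{\mathcal K})=G_{\rm in}$.

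Couple $\pi$ and $\pi^{\mathcal K}$ until they first disagree. This gives
$$
J(\pi^{\mathcal K})-J(\pi)\le H\,\mathbb P^{\pi^{\mathcal K}}\big(\exists h:\pi(s_h)\notin\mathcal K(s_h)\big).
$$
Outside an event of probability at most $\mathsf P_{\mathcal K}(\Delta)$, every such action has gap at least $\Delta$. So the probability is at most $\mathsf P_{\mathcal K}(\Delta)+G_{\rm out}/\Delta$. Add the two bounds and use $H/\Delta\ge1$. ∎

*Proof of Theorem 3.* Since $\pi_t$ is greedy for $Q_t$, at every state
$$
\begin{aligned}
\mathrm{gap}(s,\pi_t(s))&\le\big[f^\star(s)-Q_t(s,\pi^\star(s))\big]+\big[Q_t(s,\pi_t(s))-f^\star(s,\pi_t(s))\big]\\
&\le\frac1{4\kappa}\,\mathbb E_{f\sim\omega_t}\Big[\big(f^\star(s)-f(s,\pi^\star(s))\big)_+^2\Big]+\ell_t(f^\star;s).
\end{aligned}
$$
The second line uses Lemma 8.

Sum this inequality against the state occupancy of $\pi_t^{\mathcal K}$. The weights $\omega_t$ do not depend on $s$, so the first term contributes at most $\mathsf{Sh}_{\mathcal K}/(4\kappa)$. The second term is nonnegative, so it contributes at most $HC^{\mathcal K}_{\mathsf S}\,\mathbb E_{s\sim\mu}[\ell_t(f^\star;s)]$.

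Now apply Lemma 10, average over $t$, and apply Lemma 9. The event in Lemma 9 does not depend on $\mathcal K$ or $\Delta$. ∎

## D Proofs in Section 6

*Proof of Theorem 4.* The claim is trivial if $n<\iota$, so assume $n\ge\iota$.

**Step 1: the confidence set.** This step is standard [CJ19]. For $f\in\mathcal F$ and $g\in\mathcal F\cup\mathcal G$, let
$$
X_{g,f}=(g(s,a)-r-f(s'))^2-(\mathcal Tf(s,a)-r-f(s'))^2.
$$
Then $\mathbb EX_{g,f}=\mathbb E_\mu[(g-\mathcal Tf)^2]$, $|X_{g,f}|\le4H^2$, and $\mathbb EX_{g,f}^2\le16H^2\,\mathbb EX_{g,f}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all pairs satisfy
$$
|\mathbb E_{\mathcal D}X_{g,f}-\mathbb EX_{g,f}|\le\tfrac12\mathbb EX_{g,f}+\epsilon_{\rm stat}.
$$
Taking $f=Q^\star$ shows $Q^\star\in\mathcal F_{\rm conf}$. Every $f\in\mathcal F_{\rm conf}$ has $\mathbb E_{\mathcal D}X_{f,f}\le\epsilon_{\rm stat}$ because $\mathcal Tf\in\mathcal G$. Hence $\mathbb E_\mu[(f-\mathcal Tf)^2]\le4\epsilon_{\rm stat}$.

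**Step 2: the shortfall.** Fix $f\in\mathcal F_{\rm conf}$ and let $e(s)=V^\star(s)-f(s,\pi^\star(s))$. Since $f(s')\ge f(s',\pi^\star(s'))$,
$$
e(s)\le(\mathcal Tf-f)(s,\pi^\star(s))+\mathbb E[e(s')\mid s,\pi^\star(s)].
$$
Unrolling this and applying Cauchy–Schwarz gives, for $s\in\mathcal S_h$,
$$
e(s)_+^2\le H\,\mathbb E^{\pi^\star}\Big[\sum_{k\ge h}(\mathcal Tf-f)^2(s_k,a_k)\ \Big|\ s_h=s\Big].
$$
For $\pi\in\Pi_{\mathcal K}$, the policy that follows $\pi$ before layer $h$ and $\pi^\star$ from layer $h$ onward is also in $\Pi_{\mathcal K}$. Therefore $\mathbb E^\pi[e(s_h)_+^2]\le4H^2C^{\mathcal K}\epsilon_{\rm stat}$. Summing over $h$ gives
$$
\mathsf{Sh}_{\mathcal K}\le4H^3C^{\mathcal K}\epsilon_{\rm stat}=O(H^5C^{\mathcal K}\iota/n).
$$

**Step 3: conclusion.** Apply Theorem 3 with $f^\star=Q^\star$ and confidence $\delta/2$, conditionally on the first half of the data. Since $n\ge\iota$ and $\lambda\ge1$, the term $H\iota/T$ is $O(\kappa)$. Substituting $\kappa$ gives the bound. ∎

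*Proof of Lemma 5.* We use the telescoping identity that underlies value-centric pessimism [CJ22]:
$$
f(s_1)-V^\star(s_1)=\mathbb E^{\pi^\star}\sum_h(f-\mathcal Tf)(s_h,a_h)+\mathbb E^{\pi^\star}\sum_h\big(f(s_h)-f(s_h,a_h)\big).
$$
The last sum is nonnegative. So $f(s_1)\ge V^\star(s_1)-\epsilon_{\rm av}$ for all $f\in\mathcal F_1$, and hence $Q^\star\in\mathcal F_2$.

Since $Q^\star\in\mathcal F_1$, every $f\in\mathcal F_2$ has $f(s_1)\le V^\star(s_1)+\epsilon_{\rm av}$. The identity then bounds its last term by $2\epsilon_{\rm av}$.

The transformed class takes values in $[0,H]$ and contains $f^\star=H-\mathrm{gap}$. Its shortfall is
$$
\max_{f\in\mathcal F_2}\mathbb E^{\pi^\star}\sum_h\big(f(s_h)-f(s_h,a_h)\big)^2\le2H\epsilon_{\rm av}.\qquad∎
$$

## E Proofs in Section 7

*Proof of Theorem 6.* We may assume that $n$ exceeds a large constant times $B_{\mathcal W}\iota$, since otherwise the bound is trivial.

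**Step 1: concentration.** By multiplicative Chernoff bounds, with probability at least $1-\delta/2$, we have $\mathbb E_{\mathcal D}[w^\star]\le2$ and $\mathbb E_\mu[w]\le2\mathbb E_{\mathcal D}[w]+1$ for all $w\in\mathcal W$. So $w^\star\in\mathcal W_0$, and $\mathcal W_0$ lies in the deterministic set $\{w\in\mathcal W:\mathbb E_\mu[w]\le5\}$.

On that set, $\mathbb E_\mu[w^2]\le5B_{\mathcal W}$. There are at most $H|\mathcal W|^2$ test sets $E$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every statistic in steps 2 and 3 of the algorithm is within $\eta$ of its mean.

Consequently $w^\star\in\mathcal W_1$ and $Q^\star\in\mathcal F_1$. Testing with $w^\star$ shows that the hypothesis of Lemma 5 holds with $\epsilon_{\rm av}=2H\eta$. So $Q^\star\in\mathcal F_2$, and the selected pair $(f,w)$ satisfies
$$
\Delta(f,w)\ge\Delta(Q^\star,w^\star)=\Delta_{\rm on},\qquad \mathbb E^{\pi^\star}\sum_h\big(f(s_h)-f(s_h,a_h)\big)\le4H\eta.\tag{3}
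$$

**Step 2: conflicts are rare.** Write $d=H\mu w$ and $d^\star=d^{\pi^\star}$, and use the same symbols for their state marginals. By (3), $w(s,\cdot)$ can be nonzero only at $\pi_f(s)$.

Call $s$ a *conflict* if $w(s,\cdot)$ and $w^\star(s,\cdot)$ are both nonzero and are supported on different actions. At a conflict, $f(s)-f(s,\pi^\star(s))\ge\Delta_{\rm on}$. Let $b_h$ be the $d^\star$-mass of the conflicts in layer $h$. Then (3) gives $\sum_hb_h\le4H\eta/\Delta_{\rm on}$.

**Step 3: the selected weight tracks the optimal policy.** Let
$$
u_h=\sum_{s\in\mathcal S_h}\sum_a\big(d^\star(s,a)-d(s,a)\big)_+,\qquad u_0=0,
$$
and let $E=E_h(w,w^\star)$. A state in layer $h$ contributes to $u_h$ as follows.

- If $s\in E$, it contributes $d^\star(s)-d(s)$.
- If $s$ is a conflict, then $s\notin E$ and it contributes $d^\star(s)$.
- Otherwise $w(s,\cdot)\ge w^\star(s,\cdot)$, and it contributes zero.

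Thus $u_h=b_h+d^\star(E)-d(E)$.

The mean of the flow statistic for $(w,E)$ is at most $2\eta$. For $h=1$, this says $d^\star(E)-d(E)\le2\eta$. For $h\ge2$, it gives
$$
d^\star(E)-d(E)\le\sum_{s\in\mathcal S_{h-1}}\sum_a\big(d^\star(s,a)-d(s,a)\big)P(E\mid s,a)+2\eta\le u_{h-1}+2\eta.
$$
By induction, $u_h\le4H\eta/\Delta_{\rm on}+2H\eta$ for every $h$.

**Step 4: conclusion.** If $\pi_f(s)\ne\pi^\star(s)$, then $d(s,\pi^\star(s))=0$. So the two policies disagree at layer $h$ with probability at most $u_h$ under $\pi^\star$. Coupling them until their first disagreement gives
$$
J(\pi^\star)-J(\pi_f)\le H\sum_hu_h\le\frac{6H^3\eta}{\min\{1,\Delta_{\rm on}\}}.\qquad∎
$$

## F Limitations and Future Work

Our bounds under Bellman completeness match up to a logarithmic factor at constant horizon, but we have not optimized the powers of $H$. Obtaining $C_{\mathsf S}C$ rather than $C^2$ uses the ratio of the two coefficients as a tuning parameter. Both algorithms enumerate their function classes, so the results are statistical rather than computational. Finally, we do not know whether the square-root dependence on $\epsilon_{\rm av}$ in Section 6.2 is necessary for low-Bellman-rank MDPs.
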